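# Sublinear Convergence of the L² Trust Region Method to a Nonminimizer on an Open Set of Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

Abstract—**An open set of single-input optimal control problems and initial controls is constructed on which the trust region Newton method in $L^2$ converges to a control that is not even a weak local minimizer. On this set, every choice of radii needs $\Omega(\varepsilon^{-2/3})$ iterations to bring the gradient norm below $\varepsilon$, provided that the auxiliary problems are solved exactly and the steps pass a ratio test with a fixed threshold. The usual radius update attains this order. The costs depend weakly on the state, and the Hamiltonians are nonconvex in the control. The cost functionals have Lipschitz gradients but no second-order Fréchet expansion in $L^2$. For special initial controls, one of the problems also exhibits arbitrarily slow convergence to a nondegenerate optimum, and convergence to a control that violates the Legendre–Clebsch condition.**

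## I. Introduction

Fukushima and Yamamoto [5] carried the trust region method over to continuous-time optimal control. They proved that the gradients $H_u^k$ tend to zero and that a limit of the controls satisfies $H_u=0$ and $H_{uu}\ge0$. They expected quadratic convergence under second-order sufficient conditions.

In finite dimensions, such results become much stronger for generic data. Almost every linear perturbation of a smooth function has only nondegenerate critical points. On such a function, if the level sets are compact, the method converges quadratically to a local minimizer [6]. This note shows that no genericity assumption gives the same conclusion for general control problems. On an open set of single-input problems and initial controls, the limit is not a local minimizer and the rate is sublinear. No choice of radii improves the rate, as long as the steps are exact and pass the ratio test.

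One hypothesis of [5] is not imposed here, namely that the quadratic model $Q$ of the cost $J$ satisfies

$$J(u+v)-J(u)=Q(v)+o(\|v\|^2)\quad\text{in }L^2. \tag{1.1}$$

Taking $v$ constant on a shrinking interval and zero elsewhere shows that (1.1) forces the Hamiltonian along the trajectory to be quadratic in the control. This is the familiar two-norm discrepancy. Convergence of the gradients does not require (1.1); see [9] and Lemma 3.2 below.

Local quadratic convergence of Newton-type methods is known in $L^\infty$ [1], [4], and in $L^2$ under structural assumptions [3], [4]. These results presuppose a nondegenerate solution. Finite-dimensional lower bounds [2] use functions fitted to the method and the tolerance. Toint [10] showed that, for a given tolerance, slow examples for adaptive regularization are not isolated. Here one open set serves for all tolerances and all radius rules. To our knowledge, no such example was previously known.

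Two ingredients come from dynamical systems. The inverse square root law for the passage time near a saddle-node is classical [8]. Initial values placed very near an unstable equilibrium, as in Section IV, were used by Park and Pego [7] to prevent convergence of a nonlocal gradient flow.

## II. Trust Region Method for a Class of Optimal Control Problems

Let $W(u)=\frac12u^2-2u\arctan u+\log(1+u^2)$, so that

$$W'(u)=u-2\arctan u,\qquad W''(u)=\frac{u^2-1}{u^2+1}.$$

We shall use the values $W'(-3)<-0.5$, $W'(-1)=\pi/2-1=0.570\ldots$, $W'(-1/2)<0.43$, $W'(2)<-0.2$ and $W'(4)>1.3$.

Consider the problem with state $x(t)\in R^n$ and scalar control $u\in L^2[0,1]$ given by

$$\dot x=f(x,u,t),\qquad x(0)=x_0, \tag{2.1}$$

$$J(u)=F(x(1))+\int_0^1[W(u)-tu+\ell(x,u,t)]\,dt. \tag{2.2}$$

Fix any $B\ge10$. We assume that $f$, $\ell$ and $F$ are of class $C^3$ and that the following conditions hold.

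(A1) $|x_0|$, $|f(0,0,0)|$ and all partial derivatives of $f$ of orders one to three are bounded by $B$.

(A2) All partial derivatives of $\ell$ and $F$ of orders one to three are bounded by $\delta$.

(A3) The initial control $u^0$ is $B$-Lipschitz, $u^0\le-2$ on $[0,2/3]$, and $u^0(1)\ge0$.

These conditions hold for $\dot x=u$, $x_0=0$, $\ell=F=0$ and $u^0=9t-17/2$. They persist under all uniformly $C^3$-small perturbations of the dynamics and costs of this example, all small changes of $x_0$, and all Lipschitz-small perturbations of $u^0$. They therefore cover an open set.

Throughout, $c$, $C$ and the constants in $O(\cdot)$ are positive and depend only on $n$ and $B$. The number $\delta\le1$ is taken sufficiently small in terms of $n$ and $B$. The $L^2$ norm is written $\|\cdot\|$, and other $L^p$ norms $\|\cdot\|_p$.

The Hamiltonian is $H=W(u)-tu+\ell+\lambda\cdot f$, where $\dot\lambda=-H_x$ and $\lambda(1)=F_x$. The quadratic model of [5] around a control $u$ may be written

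$$Q(v)=\langle H_u,v\rangle+\tfrac12\langle v,Av\rangle,\qquad Av=H_{uu}v+H_{ux}y+f_u\cdot\mu,$$

where

$$\dot y=f_xy+f_uv,\quad y(0)=0,\qquad \dot\mu=-H_{xx}y-H_{xu}v-f_x^{\mathsf T}\mu,\quad \mu(1)=F_{xx}y(1).$$

The operator $A$ is self-adjoint, and $A-H_{uu}$ is compact. For any controls $u$ and $\tilde u$, Gronwall's inequality gives

$$\begin{gathered}|\lambda|+|\dot\lambda|\le C\delta,\qquad |y|\le C\|v\|_1,\qquad |\mu|\le C\delta\|v\|_1,\\ |x-\tilde x|\le C\|u-\tilde u\|_1,\qquad |\lambda-\tilde\lambda|\le C\delta\|u-\tilde u\|_1.\end{gathered} \tag{2.3}$$

Hence there is an $M\le C$ such that $\|A\|\le M$ and the gradient $H_u$ of $J$ is $M$-Lipschitz on $L^2$. Moreover,

$$J(u)-\tfrac12\|u\|^2\ \text{ is $C$-Lipschitz with respect to }\|\cdot\|_1. \tag{2.4}$$

Thus $J$ is bounded below, and $J(u)\le J(u^0)$ implies $\|u\|\le R$ for some $R\ge1$ depending only on $n$ and $B$.

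The algorithm of [5] has parameters $0<\eta_1<\eta_2<1$ and $0<\gamma_1<1<\gamma_2$.

*Step 0:* Set $u=u^0$ and $\Delta=\Delta^0>0$.

*Step 1:* Find a solution $v$ of the auxiliary problem

$$\text{minimize }Q(v)\text{ subject to }\|v\|\le\Delta. \tag{2.5}$$

Stop if $v=0$. Otherwise put $\rho=\{J(u+v)-J(u)\}/Q(v)$.

*Step 2:* If $\rho<\eta_1$, multiply $\Delta$ by $\gamma_1$. Otherwise replace $u$ by $u+v$, and multiply $\Delta$ by $\gamma_2$ if $\rho\ge\eta_2$. Go to Step 1.

We take $B$ large enough that $1/\eta_1$, $\gamma_2$ and $\Delta^0$ are at most $B$. For the values given in [5], $B=10$ suffices.

The lower bounds concern a wider class of sequences. A *run* is a finite or infinite sequence $u^{k+1}=u^k+v^k$ in which each $v^k$ solves (2.5) at $u^k$ for some positive radius, chosen in any way, and

$$J(u^k)-J(u^{k+1})\ge-Q^k(v^k)/B. \tag{2.6}$$

Thus $k$ counts accepted steps only. A run is *complete* if it is infinite and $\|H_u^k\|\to0$. Since $\|v^k\|\le2R$, the radii of a run may be taken to be at most $2R$.

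## III. Convergence Analysis

Two facts drive the analysis. First, every iterate is continuous and crosses the region where $W$ is concave. This keeps the multiplier of (2.5) away from zero, however short the crossing is. Second, the left local minimum of the Hamiltonian disappears at some time $\tau$, and values $u^k(t)$ with $t$ just above $\tau$ take many iterations to pass its former position. The main difficulty is that the Hamiltonian itself changes with the iterates.

Call a control $u$ *layered* if it is Lipschitz, $u\ge-B$, $u\le-1$ on $[0,1/2]$, and $u(1)\ge0$. By (A3), $u^0$ is layered.

*Lemma 3.1:* Let $u$ be layered and $0<\Delta\le2BR$. Then (2.5) has a solution. Every solution has the form

$$v=N/D,\qquad N=-H_u-H_{ux}y-f_u\cdot\mu,\qquad D=\alpha+H_{uu}>0, \tag{3.1}$$

with $\alpha\ge0.99$, and satisfies $\|v\|=\Delta$ and $-Q(v)\ge\frac12\alpha\|v\|^2$. The control $u+v$ is layered. For $t\ge1/2$, each of the inequalities $u(t)>-1/2$ and $u(t)\ge2$ is inherited by $u+v$.

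*Proof:* By (2.3), for all $v$ in the ball,

$$N=t-W'(u)+O(\delta),\qquad H_{uu}=W''(u)+O(\delta).$$

Let $H_{uu}$ attain its minimum $-a$ at $t_1$. Since $u$ has a zero, $a\ge1-C\delta$ and $u(t_1)=O(\sqrt\delta)$. Hence $t_1>1/2$ and $N(t_1)>0$. The function $N$ is continuous and $H_{uu}$ is Lipschitz. The equation $(H_{uu}+a)v=N$ would therefore make $v$ grow at least like $1/|t-t_1|$, so it has no solution in the ball.

The functional $\tilde Q(v)=Q(v)+\frac a2(\|v\|^2-\Delta^2)$ is the sum of a continuous convex functional and a weakly continuous one. It thus attains its minimum on the ball. Each minimizer satisfies $(A+\alpha)v=-H_u$ with $\alpha\ge a$ and $(\alpha-a)(\|v\|-\Delta)=0$. We have just excluded $\alpha=a$, so $\alpha>a$ and $\|v\|=\Delta$. Since $\tilde Q\le Q$ on the ball, with equality on the sphere, the two functionals have the same minimizers. This proves (3.1).

From $Q(v)\le Q(-v)$ we get $\langle H_u,v\rangle\le0$, whence

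$$Q(v)=\tfrac12\langle H_u,v\rangle-\tfrac12\alpha\|v\|^2\le-\tfrac12\alpha\|v\|^2.$$

By (3.1), $v$ is bounded. Hence $y$, $\mu$, and then $v$, are Lipschitz. We also have

$$0.98+W''(u)\le D\le3\alpha,\qquad D\ge\alpha/3\ \text{ where }u\le-1/2. \tag{3.2}$$

The remaining assertions are pointwise.

- If $t\le1/2$, then $N\le W'(-1)-W'(u)\le W''(u)(-1-u)$, so $u+v\le-1$.
- If $u\ge2$, then $N\ge W'(2)-W'(u)\ge2-u$ and $D\ge1$, so $u+v\ge2$.
- If $t\ge1/2$ and $-1/2\le u\le2$, then $N>0$.
- If $N<0$ and $u<2$, it follows that $-3<u<-1/2$. Then $N\ge-0.6$ and $D\ge0.38$, so $u+v>-5$. □

The next lemma is the usual global convergence argument, carried out without (1.1). Primed constants may also depend on the parameters of the algorithm.

*Lemma 3.2:* Started from any layered control of cost at most $J(u^0)$, the algorithm is well defined, and its accepted controls form a complete run. At every iteration, $\Delta\ge c'\|H_u\|$ and $\alpha\le C'$. Every accepted step decreases $J$ by at least $c'\|H_u\|^2$.

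*Proof:* An accepted step has $\Delta=\|v\|\le2R$. By induction, all radii are at most $2BR$, and Lemma 3.1 always applies. Also $H_u\ne0$, as is seen at a zero of $u$.

Comparison with multiples of $-H_u$ gives the bound of [5, Lemma 3.2],

$$-Q(v)\ge\tfrac12\|H_u\|\min\{\Delta,\|H_u\|/M\}.$$

On the other hand, $|J(u+v)-J(u)-Q(v)|\le M\Delta^2$. Put $q=\Delta/\|H_u\|$ and $q_0=\min\{(1-\eta_2)/2,\gamma_2-1\}/M$. If $q\le q_0$, then $\rho\ge\eta_2$, and the next value of $q$ is at least $\gamma_2q/(1+Mq)\ge q$. If $q>q_0$, the next value is at least $\min\{\gamma_1q_0,\,q_0/(1+Mq_0)\}$. Thus $q\ge c'$ always.

It follows that infinitely many steps are accepted, each with the stated decrease, and so $\|H_u\|\to0$. Finally, $(A+\alpha)v=-H_u$ gives $\alpha\le M+1/q$. □

In particular, every finite run extends to a complete one. We now fix a complete run and set

$$h_k=1/\alpha_k,\qquad s_0=2,\qquad s_{k+1}=s_k+h_k,\qquad \omega_k=\sup_{i,j\ge k}\|u^i-u^j\|_1.$$

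Then $h_k\le2\le s_k\le2(k+1)$ and $\omega_k\le2R$.

The pairs $(x^k,\lambda^k)$ and their derivatives are bounded in $L^2$, so a subsequence converges uniformly to some $(x^*,\lambda^*)$. Since $|u^k|\le|H_u^k|+C$ and $\|H_u^k\|\to0$, the function $x^*$ is $C$-Lipschitz. Define

$$V(w,t)=-H_u(x^*(t),w,\lambda^*(t),t).$$

The difference $V-(t-W'(w))$ is $O(\delta)$, as are its first two $w$-derivatives and its Lipschitz constant in $t$. Hence $|V_{ww}|\le2$ everywhere, and $V_{ww}\ge c$ on $[-B,-1/2]$. On this interval, $V(\cdot,t)$ has its minimum value $m(t)$ at a point $b(t)=-1+O(\delta)$, and

$$c(w-b)^2\le V(w,t)-m\le(w-b)^2\qquad(-B\le w\le2). \tag{3.3}$$

All difference quotients of $m$ lie in $[1/2,2]$, and $m$ vanishes at a time $\tau=\pi/2-1+O(\delta)$. Let $u^*(t)$ be the smallest zero of $V(\cdot,t)$. It lies in $(-3,b(t)]$ for $t\le\tau$ and in $(2,4)$ for $t>\tau$.

By (2.3) and (3.2),

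$$N^k=V(u^k,t)+e^k,\qquad |e^k|\le C_0\delta\omega_k,\qquad D^k\ge0.9-V_w(u^k,t). \tag{3.4}$$

We first show that small errors $e^k$ cannot carry the control past $b$ prematurely. Put $\theta=1/800$.

*Lemma 3.3:* Suppose that $|e^j|\le\theta s_j^{-2}$ for $j<k$. If $m(t)\le\theta s_k^{-2}$, then $u^k(t)\le b(t)-1/(20s_k)$.

*Proof:* Let $d_j=b(t)-u^j(t)$. The hypothesis implies $t<2/3$, so $d_0\ge1/2$. Suppose that $d_j\ge1/(20s_j)$ for some $j<k$. Then

$$m+e^j\le(20s_j)^{-2}\le\min\{d_j^2,\ d_j/40\}.$$

By (3.2) and (3.3), $v^j\le6h_jd_j^2$. Convexity gives $V-m\le|V_w|d_j$ at $u^j$, so we also have

$$v^j\le\frac{|V_w|+1/40}{|V_w|+0.9}\,d_j\le\frac23d_j.$$

Therefore $d_{j+1}\ge d_j/3$, and

$$\frac1{d_{j+1}}=\frac1{d_j}+\frac{v^j}{d_jd_{j+1}}\le\frac1{d_j}+18h_j\le20s_{j+1}.\qquad\square$$

The next lemma verifies the hypothesis on the errors. Write $E^k=u^k-u^*$ and $G_k=J(u^k)-J(u^*)$.

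*Lemma 3.4:* For all $k$,

$$\omega_k+\|E^k\|_1+\|E^k\|^2+|G_k|\le Cs_k^{-2},\qquad |e^k|\le\tfrac12\theta s_k^{-2}.$$

*Proof:* Fix $k$, put $s=s_k$, and suppose for the moment that

$$|e^j|\le\tfrac12\theta\,s_{\min\{j,k\}}^{-2}\quad\text{for all }j. \tag{3.5}$$

We claim that, with $C_1$ depending only on $n$ and $B$,

$$\|E^j\|_1+\|E^j\|^2\le C_1s^{-2}\quad\text{whenever }s_j\ge6s. \tag{3.6}$$

We may assume that such indices $j$ exist.

For fixed $t$, let $\kappa_j$ be the mean of $-V_w$ between $u^j$ and $u^*$. Then

$$E^{j+1}=(1-\kappa_j/D^j)E^j+e^j/D^j.$$

Suppose that $0<\kappa\le\kappa_j\le D^j$ for all $j\ge i$, where $i\ge k$. Each step then multiplies the positive part of $|E^j|-s^{-2}/\kappa$ by at most $1-\kappa h_j/3$. Hence

$$|E^j|\le|E^i|\exp\{-\kappa(s_j-s_i)/3\}+s^{-2}/\kappa\qquad(j\ge i). \tag{3.7}$$

We divide $[0,1]$ into three parts.

*(i) Times with $m\le-\theta s^{-2}$.* Lemma 3.3 gives $u^k<b$. If $j\ge k$ and $u^j<b$, then

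$$N^j\le V-m\le|V_w|(b-u^j)<D^j(b-u^j).$$

Thus $u^j<b$ for all $j\ge k$.

Put $r=\sqrt{-m}$. By (3.3), $b-u^*\ge r$. Since $-V_w(w,t)\ge c(b-w)$ on $[-B,b]$, we get $\kappa_j\ge cr$. Since $u^*>-3$, we have $|V_w(u^*,t)|\le0.9$, and convexity together with (3.4) gives $\kappa_j\le D^j$. For $s_j\ge2s$, (3.7) now yields

$$|E^j|\le C\exp(-crs)+C/(rs^2).$$

As $r^2\ge(\tau-t)/2$, the integral of this bound is at most $Cs^{-2}$.

*(ii) Times with $m\ge\Lambda s^{-2}$,* where $\Lambda\ge1$ is a constant to be chosen. Put $r=\sqrt m$ and $z_j=u^j-b$. While $j\ge k$ and $u^j<2$, relations (3.2)–(3.5) give

$$z_{j+1}-z_j\ge ch_j(r^2+z_j^2).$$

Decrease $c$ so that the right side is at most $(r^2+z_j^2)^{1/2}$. Over an increment of that size, $r^2+z^2\le4(r^2+z_j^2)$. Each such step therefore increases $\arctan(z_j/r)$ by at least $crh_j/4$, while the total increase is below $\pi$.

Choose $\Lambda$ so that $c\sqrt\Lambda>4\pi$. Let $i$ be the first index with $s_i\ge2s$, so that $s_i\le3s$. The value $2$ must have been reached by step $i$, and Lemma 3.1 gives $u^j\ge2$ for all $j\ge i$. From then on, $1/2\le\kappa_j\le1.1\le D^j$. By (3.7), for $s_j\ge4s$, the integral of $|E^j|$ over these times is at most

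$$\|E^i\|_1\exp(-s/6)+2s^{-2}\le Cs^{-2}.$$

*(iii) The remaining times.* These form an interval of length at most $Cs^{-2}$. Combining (i), (ii) and the Cauchy–Schwarz inequality, we obtain

$$\|E^j\|_1\le Cs^{-2}+Cs^{-1}\|E^j\|\qquad(s_j\ge4s). \tag{3.8}$$

On this interval $D^j$ may be nearly zero, and $u^j$ may have tall spikes. The ratio test controls them, as follows.

By (2.4) and the boundedness of $u^*$,

$$\bigl|G_j-\tfrac12\|E^j\|^2\bigr|\le C\|E^j\|_1. \tag{3.9}$$

Also $|N^j|\ge|E^j|-C$, so $\|E^j\|^2\le4\|N^j\|^2+C\|E^j\|_1$. For $s_j\ge4s$, these inequalities and (3.8) give

$$\|E^j\|^2\le4G_j+Cs^{-2},\qquad G_j\le C_2(\|N^j\|^2+s^{-2}).$$

By (2.6), Lemma 3.1 and (3.2),

$$G_j-G_{j+1}\ge\frac{\alpha_j\|v^j\|^2}{2B}\ge\frac{h_j\|N^j\|^2}{18B}.$$

Once $s_j\ge4s$, each step thus multiplies the positive part of $G_j-C_2s^{-2}$ by at most $\exp(-ch_j)$. At the first such index, $s_j\le5s$ and $G_j\le C$. Hence $G_j\le Cs^{-2}$ for $s_j\ge6s$, and (3.6) follows.

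It remains to remove assumption (3.5). Let $K=288\max\{C_1,R\}$, and require $C_0\delta K\le\theta/2$. We prove $\omega_i\le Ks_i^{-2}$ by induction on $i$. This is clear if $s_i<12$.

Otherwise, let $k$ be the largest index with $6s_k\le s_i$. Then $k<i$ and $s_i<6s_{k+1}\le12s_k$. The induction hypothesis, (3.4) and the monotonicity of $\omega_j$ imply (3.5). Hence (3.6) gives

$$\omega_i\le2C_1s_k^{-2}\le Ks_i^{-2}.$$

The other bounds follow from (3.4), (3.6) and (3.9). □

We next bound the steepness of the iterates. This gives a lower bound on the gradient at every iteration.

*Lemma 3.5:* For all $k$, $\|H_u^k\|\ge cs_k^{-3/2}$.

*Proof:* Let $Z=\{t:-3/4\le u^k(t)\le-1/2\}$. On $Z$, Lemmas 3.3 and 3.4 give $m>\theta s_k^{-2}$, and then (3.3) gives $|H_u^k|\ge c$. A layered control crosses the whole interval $[-3/4,-1/2]$. It therefore suffices to prove $|\dot u^k|\le Cs_k^3$ almost everywhere on $Z$, for then $Z$ has measure at least $cs_k^{-3}$.

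Fix $t\in Z$ at which $u^0,\dots,u^k$ are differentiable. By Lemma 3.1, $u^j(t)\in[-B,-1/2]$ for all $j\le k$. So for $j<k$ the derivatives of $x^j$, $\lambda^j$, $y^j$ and $\mu^j$ at $t$ are $O(1)$. Differentiating the expressions in (3.1), and using (2.3) and Lemma 3.4, we find

$$\dot N^j=\{V_w(u^j,t)+O(s_j^{-2})\}\dot u^j+O(1),\qquad \dot D^j=O(|\dot u^j|+1).$$

Put $P_j=\max\{1,\,1+V_w(u^j,t)/D^j\}$. Since $V_w\ge-D^j$ and $1/D^j\le3h_j$,

$$|\dot u^{j+1}|\le P_j\,(1+Ch_js_j^{-2}+C|v^j|)\,|\dot u^j|+Ch_j. \tag{3.10}$$

We have $\sum h_js_j^{-2}\le2\sum(1/s_j-1/s_{j+1})\le1$. As $V(u^j,t)\ge m>0$, we also have $v^j\ge-3h_js_j^{-2}$. The values $u^j(t)$ are bounded, so $\sum_{j<k}|v^j(t)|\le C$. The product of the factors in parentheses in (3.10) is thus at most $C$.

Next, $P_j>1$ only if $u^j>b$. For such $j$, Lemma 3.3 gives $m>\theta s_j^{-2}\ge2|e^j|$. With $U(w)=V(w,t)-m/2$, this implies

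$$N^j\ge U(u^j)\ge m/2>0.$$

These indices therefore form a final block $j_0\le j<k$, possibly empty. On this block, convexity gives

$$U(u^{j+1})\ge U(u^j)+V_w(u^j,t)v^j\ge P_jU(u^j).$$

Consequently, $\prod_{j<k}P_j\le C/m\le Cs_k^2$. Iterating (3.10), we conclude that

$$|\dot u^k|\le Cs_k^2\Bigl(B+\sum_{j<k}h_j\Bigr)\le Cs_k^3.\qquad\square$$

We can now state the main result.

*Theorem 3.6:* For each $n\ge1$ and $B\ge10$ there are $\delta,c>0$ such that the following hold under (A1)–(A3).

(a) Every run satisfies, for all its indices $k$,

$$\|H_u^k\|\ge c(k+1)^{-3/2}.$$

(b) Every complete run converges in $L^2$ to a control $u^*$, and

$$\|u^k-u^*\|\ge c(k+1)^{-1},\qquad J(u^k)-J(u^*)\ge c(k+1)^{-2}.$$

(c) At $u^*$ we have $H_u=0$, $H_{uu}>0$ almost everywhere, and $Q(v)>0$ for all $v\ne0$. Nevertheless, every $L^\infty$ neighborhood of $u^*$ contains a control of smaller cost.

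(d) If $1/\eta_1,\gamma_2,\Delta^0\le B$, the algorithm of Section II generates a complete run for which both orders in (b) are exact. The number of iterations, including rejected ones, that it needs to reach $\|H_u\|\le\varepsilon$ is $\Theta(\varepsilon^{-2/3})$ as $\varepsilon\to0$.

*Proof:* Every initial segment of a run extends to a complete run. So (a) follows from Lemma 3.5 and $s_k\le2(k+1)$.

For a complete run, Lemma 3.5 forces $s_k\to\infty$. Hence $u^k\to u^*$ by Lemma 3.4, and $x^*$ and $\lambda^*$ are the state and adjoint of $u^*$. For any control $u$, put $\xi=x-x^*$. Integration by parts gives

$$\begin{aligned}J(u)-J(u^*)={}&F(x(1))-F(x^*(1))-\lambda^*(1)\cdot\xi(1)\\&+\int_0^1[H(x,u,\lambda^*,t)-H(x^*,u^*,\lambda^*,t)-H_x^*\cdot\xi]\,dt.\end{aligned}$$

Since $F_{xx}$, $H_{xx}$ and $H_{xu}$ are $O(\delta)$, this becomes

$$J(u)-J(u^*)=\int_0^1\!\int_{u(t)}^{u^*(t)}V(w,t)\,dw\,dt+O(\delta\|u-u^*\|_1^2). \tag{3.11}$$

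Take $u=u^k$. The inner integral is nonnegative. For $t\le\tau$ this is because $u^k<b$, and for $t>\tau$ it is because $u^*$ is the only zero of $V$. The interval on which $0<m\le\theta s_k^{-2}$ has length at least $\theta s_k^{-2}/2$. There $u^k<b$ and $u^*>2$, so the inner integral is at least $c$. The error term in (3.11) is $O(\delta s_k^{-4})$. This proves (b).

By construction, $H_u^*=0$. Moreover, $H_{uu}^*=-V_w(u^*,t)$ is at least $c\sqrt{\tau-t}$ for $t<\tau$, and at least $1/2$ for $t>\tau$. Thus $\int dt/H_{uu}^*\le C$, and $\|v\|_1^2\le C\int H_{uu}^*v^2\,dt$. By (2.3),

$$2Q(v)\ge\int_0^1 H_{uu}^*v^2\,dt-C\delta\|v\|_1^2\ge\frac12\int_0^1 H_{uu}^*v^2\,dt.$$

For small $r>0$, let $u=b+r$ where $-r^4\le m\le0$, and let $u=u^*$ elsewhere. On the modified interval, (3.3) gives $0\le b-u^*\le Cr^2$. So $\|u-u^*\|_\infty\le2r$, and the inner integral in (3.11) is at most $-cr^3+2r^5$ there. The interval has length between $r^4/2$ and $2r^4$. Hence

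$$J(u)-J(u^*)\le-cr^7+Cr^9<0,$$

which proves (c).

For the algorithm, Lemma 3.2 gives $s_k\ge c'(k+1)$, and Lemma 3.4 supplies the upper bounds that match (b). It also follows that

$$\sum_{j\ge k}\|H_u^j\|^2\le C'G_k\le C'k^{-2}.$$

Thus $\|H_u^j\|\le C'k^{-3/2}$ for some $j\le2k$. If $\nu$ steps are rejected before $u^k$ is reached, Lemma 3.2 and (a) give

$$\Delta^0\gamma_2^k\gamma_1^\nu\ge c'(k+1)^{-3/2}.$$

So $\nu\le C'(k+1)$. Together with (a), this proves (d). □

## IV. An Explicit Example

Take $\dot x=u$, $x_0=0$ and $\ell=F=0$, so that

$$J(u)=\int_0^1[W(u)-tu]\,dt. \tag{4.1}$$

Since $W$ is even, the unique optimal control $u^\circ(t)$ is the root of $W'(u)=t$ in $(2,4)$. At $u^\circ$ we have $A=W''(u^\circ)\ge3/5$, so the second-order sufficient conditions hold. From $u^0=9t-17/2$, however, the algorithm converges to the smallest root of $W'(u)=t$, which differs from $u^\circ$ for all $t<\pi/2-1$.

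If openness is not required, other initial controls give still worse behavior. Runs are defined as before, without (A3).

*Theorem 4.1:* The following hold for problem (4.1).

(a) For every positive sequence $\sigma_k\to0$, there is a $C^\infty$ initial control from which every complete run converges in $L^2$ to $u^\circ$, with $\|u^k-u^\circ\|\ge\sigma_k$ for all large $k$.

(b) There is a $C^\infty$ initial control from which every complete run converges in $L^2$ to a control with $H_{uu}<0$ on $[1/4,1/3]$.

In both cases the algorithm of Section II generates a complete run.

*Proof:* For $0\le t\le1/2$, let $p(t)$ be the root of $W'(u)=t$ in $(-1,0]$. Let $u^0$ be smooth, with $u^0\ge p$ on $[0,1/2]$, $u^0(1/4)=p(1/4)$, and $u^0>0$ on $[1/2,1]$.

Inductively, $u^k$ is Lipschitz and $u^k(1/4)=p(1/4)<0<u^k(1)$. It therefore has a zero $t_1>1/4$, at which $H_{uu}=-1$ and $N=t_1>0$. The arguments of Lemmas 3.1 and 3.2 apply, now for all radii, and give

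$$u^{k+1}=u^k+\frac{t-W'(u^k)}{\alpha_k+W''(u^k)},\qquad\alpha_k>1.$$

Where $u^0=p$, the control never changes. Elsewhere it increases while below $2$, and the interval $[2,\infty)$ is invariant. It thus stays in $[\min\{u^0(t),2\},\infty)$, where $u^\circ(t)$ is the only root of $W'(u)=t$.

Since $\|H_u^k\|\to0$, a complete run converges in measure to $p$ on $\{u^0=p\}$ and to $u^\circ$ elsewhere. The bound $|u^k|\le|H_u^k|+C$ then gives convergence in $L^2$. Choosing $u^0=p$ on $[1/4,1/3]$ proves (b).

For (a), let $t\in[1/4,1/2]$, so that $p\le-1/4$. While $p\le u^k\le-1/8$, the denominator above is at least $2/65$ and the numerator is at most $u^k-p$. Hence $u^{k+1}-p\le34(u^k-p)$.

Choose $u^0-p$ positive except at $t=1/4$, and so flat there that

$$u^0-p\le34^{-k}/8\quad\text{on }[1/4,\,1/4+\sigma_k^2]$$

for all large $k$. Then $u^k\le-1/8$ on that interval, whereas $u^\circ>2$. □

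Thus (1.1) cannot be dropped from the quadratic rate expected in [5], even if "quadratic" is replaced by any other prescribed rate. Nor can it be dropped from the conclusion $H_{uu}\ge0$ of [5, Theorem 3.4], when continuity of $u\mapsto H_{uu}$ is understood in $L^2$.

## V. Conclusion

On an open set of single-input problems with Hamiltonians nonconvex in the control, the $L^2$ trust region method has been shown to converge to a nonminimizer and to need $\Theta(\varepsilon^{-2/3})$ iterations. The conclusions $H_u=0$ and $H_{uu}\ge0$ of [5] hold there. Once (1.1) is dropped, they cannot be strengthened to local optimality or to a linear rate by assuming generic data. Nor can the rate be improved by redesigning the radius update.

The analysis concerns exact steps in continuous time. It does not cover inexact steps, trust regions in other norms, or a fixed time mesh. Whether an exponent larger than $2/3$ can occur on an open set is left open.

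## References

[1] W. Alt and K. Malanowski, "The Lagrange–Newton method for nonlinear optimal control problems," *Comput. Optim. Appl.*, vol. 2, pp. 77–100, 1993.

[2] C. Cartis, N. I. M. Gould, and Ph. L. Toint, "Worst-case evaluation complexity and optimality of second-order methods for nonconvex smooth optimization," arXiv:1709.07180, 2017.

[3] E. Casas and M. Mateos, "Quadratic convergence of an SQP method for some optimization problems with applications to control theory," arXiv:2505.22750, 2025.

[4] Y. Feng and H. Zhang, "Convergence analysis of Newton methods for nonlinear optimal control problems," arXiv:2609.30117, 2026.

[5] M. Fukushima and Y. Yamamoto, "A second-order algorithm for continuous-time nonlinear optimal control problems," *IEEE Trans. Automat. Contr.*, vol. AC-31, pp. 673–676, 1986.

[6] J. J. Moré and D. C. Sorensen, "Computing a trust region step," *SIAM J. Sci. Statist. Comput.*, vol. 4, pp. 553–572, 1983.

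[7] S. Park and R. L. Pego, "Convergence and nonconvergence in a nonlocal gradient flow," *J. London Math. Soc.*, 2025.

[8] Y. Pomeau and P. Manneville, "Intermittent transition to turbulence in dissipative dynamical systems," *Commun. Math. Phys.*, vol. 74, pp. 189–197, 1980.

[9] Ph. L. Toint, "Global convergence of a class of trust-region methods for nonconvex minimization in Hilbert space," *IMA J. Numer. Anal.*, vol. 8, pp. 231–252, 1988.

[10] Ph. L. Toint, "Examples of slow convergence for adaptive regularization optimization methods are not isolated," arXiv:2409.16047, 2024.
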